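# Relocating actuators and sensors to small boundary patches in high-dimensional heat equations with localized nonlinearity and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic semilinear heat equations in dimension $M\ge2$ whose globally Lipschitz nonlinearity and noise are confined to a closed set $K$ with connected complement. We prove that an exponentially stabilizing finite-dimensional Lipschitz controller, with actuators and sensors distributed outside $K$, can be moved by linear filters to arbitrarily small patches of the Neumann boundary away from $K$. The loss in the mean-square decay rate, and in the noise gain on $K$, is arbitrarily small. Hence the admissible Lipschitz constants do not depend on the patches. For possibly nonlocal perturbations with a one-sided bound, we find exactly the best decay rate that can be guaranteed for all Lipschitz constants. In the nonlocal class, all Lipschitz constants and noise intensities can be tolerated if and only if $K$ supports no nonzero function in the domain of the Laplacian. For $M\le4$ this means that $K$ has empty interior. For every $M\ge2$ it holds for some sets that fill all but an arbitrarily small fraction of a box. The number of shape functions and the controller order are finite, but we do not estimate them.

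**Keywords:** High-dimensional PDEs; stochastic heat equation; boundary control; output feedback; Runge approximation.

## 1. Introduction

Runge's theorem allows the poles of a rational approximation on a compact set to be pushed anywhere within a connected component of the complement. Lax [2] and Malgrange [3] extended it to elliptic equations, and Jones [4] to the heat equation. Here we prove a closed-loop version, in which the objects being pushed are the actuators and sensors of a feedback controller.

Finite-dimensional observer-based controllers were designed through linear matrix inequalities for linear [5], semilinear [6] and stochastic [7] parabolic equations in 1D. Linear equations in 2D and 3D were studied in [8]. Wang and Fridman [1] treated stochastic semilinear heat equations in any dimension with boundary actuation and sensing. Their conditions are guaranteed to be feasible when the Lipschitz constants $\sigma_f$ of the drift and $\sigma_g$ of the noise are small. To enlarge these constants, they let the shape functions occupy only a part of the boundary. This raises two questions: how large can $\sigma_f,\sigma_g$ be, and how much does the placement of the devices matter?

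Large Lipschitz constants can be handled when devices are spread through the domain [9, 10]; see [11] for stochastic equations. For boundary control in 1D, Karafyllis and Krstic [12] showed that the disturbance gain cannot be assigned at will. Liu et al. [13] report boundary stabilization for any Lipschitz constant when $M\le3$, for a deterministic equation with a known nonlinearity and measurements on interior interfaces. For a control confined to a subdomain, with full state information, positive results cover noise that is diagonal in the eigenbasis [14] or has an analytic coefficient [15]. A smooth noise coefficient supported away from the control can destroy null controllability [16].

We address both questions when the nonlinearity and the noise vanish on a connected open set $U$ that reaches the boundary patches. An example is a reaction that takes place in pellets embedded in an inert conductor. The set $U$ may be arbitrarily thin, and $K$ denotes its complement. Our contributions are the following.

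- Any exponentially stabilizing finite-dimensional Lipschitz controller with devices distributed in $U$ can be relocated to any two such patches. The loss in decay rate and in noise gain on $K$ is arbitrarily small (Theorems 1 and 3). So the size and position of the patches do not affect the admissible $\sigma_f,\sigma_g$, provided that the number of shape functions is free.
- For possibly nonlocal perturbations with a one-sided bound $\sigma$, the best decay rate that can be guaranteed for all Lipschitz constants is $\lambda_K-q-\sigma$. Here $q$ is the reaction coefficient and $\lambda_K$ is a Dirichlet eigenvalue of $K$. When this rate is positive, it is approached by linear controllers that do not know the perturbations (Theorem 2).
- In this class, every $\sigma_f$ and $\sigma_g$ is admissible exactly when $\lambda_K=\infty$. For $2\le M\le4$ this is equivalent to $K$ having empty interior, and for $M\ge5$ the equivalence fails (Proposition 3). In 1D, no set of positive length admits all constants.

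Duality and unique continuation have been used for open-loop tracking of the heat equation [17], and open-loop sources have been used for thermal cloaking [18]. Placing a given controller between a virtual actuator and a virtual sensor is an idea from finite-dimensional fault-tolerant control [19], related to almost disturbance decoupling [20]. The new step is a Runge approximation that is causal, holds on an infinite horizon, and cancels the unstable modes exactly (Proposition 2). These properties allow it to be used inside a nonlinear stochastic feedback loop.

*Notations.* We work on a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. The space $H=L^2(\mathcal O)$ has norm $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ denotes both its inner product and duality pairings. We write $1_K$ for the indicator of $K$ and $\|\phi\|_K=\|1_K\phi\|$. Adjoints are marked by $\mathrm T$, and $(a*v)(t)=\int_0^ta(t-s)v(s)\,ds$. For a random element or process $X$ in a normed space, and a fixed $\delta>0$, put
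$$[X]=(\mathbb E\|X\|^2)^{1/2},\qquad [X]_t=\Big(\int_0^te^{2\delta s}[X(s)]^2ds\Big)^{1/2}.$$

## 2. Mean-square stabilization under multiplicative noise

### 2.1. The system and the reference loop

Let $\mathcal O\subset\mathbb R^M$, $M\ge2$, be a bounded connected open set with Lipschitz boundary. Let $\Gamma_1\subset\partial\mathcal O$ be relatively open and $\Gamma_2=\partial\mathcal O\setminus\Gamma_1$. Consider
$$\begin{aligned}
&dz=[\Delta z+qz+F(t,z)]\,dt+[G(t,z)+\Sigma(t)]\,d\mathcal W\quad\text{in }\mathcal O,\\
&\frac{\partial z}{\partial\nu}=\sum_{i=1}^db_iu_i\ \text{ on }\Gamma_1,\qquad z=0\ \text{ on }\Gamma_2,\qquad y=\mathrm{col}\Big\{\int_{\Gamma_1}c_iz\Big\}_{i=1}^d .
\end{aligned}\tag{2.1}$$
Here $q\in\mathbb R$ and $\mathcal W$ is an $r$-dimensional Brownian motion. The additive noise intensity $\Sigma:[0,\infty)\to H^r$ is measurable and locally bounded. We keep it in the estimates for use in Section 3.

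**Assumption 1.** The set $U\subset\mathcal O$ is open and connected, and $K=\mathcal O\setminus U$. The patches $\Gamma_a,\Gamma_s\subset\Gamma_1\setminus\overline K$ are nonempty and relatively open. The sequences $\{b_i\}_{i\ge1}$ and $\{c_i\}_{i\ge1}$ have dense spans in $L^2(\Gamma_a)$ and $L^2(\Gamma_s)$, respectively.

The number $d$ of shape functions actually used is a design parameter. Let $\mathcal C(\sigma_f,\sigma_g)$ be the class of measurable pairs $F:[0,\infty)\times H\to H$ and $G:[0,\infty)\times H\to H^r$ such that
$$\begin{gathered}
F(t,0)=0,\quad G(t,0)=0,\qquad 1_UF(t,z)=0,\quad 1_UG(t,z)=0,\\
\|F(t,z_1)-F(t,z_2)\|\le\sigma_f\|z_1-z_2\|_K,\qquad \|G(t,z_1)-G(t,z_2)\|\le\sigma_g\|z_1-z_2\|_K .
\end{gathered}\tag{2.2}$$
This class contains the pointwise nonlinearities $f(x,z(x))$, $g(x,z(x))$ of [1] whenever they vanish for $x\in U$. It also contains nonlocal ones.

Let $V=\{\phi\in H^1(\mathcal O):\phi=0\text{ on }\Gamma_2\}$, with the $H^1$ norm. Let $\mathcal A=-\Delta$ be the operator of the form $\int_{\mathcal O}\nabla\phi\cdot\nabla\tilde\phi$ on $V$. It has domain $\mathcal D(\mathcal A)$ in $H$, nondecreasing eigenvalues $\lambda_n\to\infty$ and orthonormal eigenfunctions $\phi_n$. Put $A=\mathcal A-q$ and $T(t)=e^{-tA}$. The trace theorem identifies $L^2(\Gamma_1)$ with a subspace of $V'$. Thus the boundary input enters (2.1) as the $V'$-valued forcing $Bu=\sum b_iu_i$, and $y=Cz$ with $C:V\to\mathbb R^d$ bounded.

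Define
$$\mathcal N=\{p\in\mathcal D(\mathcal A):p=0\text{ on }U\},\qquad \mathcal N^\perp=\{\omega\in V':\langle\omega,p\rangle=0\text{ for all }p\in\mathcal N\}.\tag{2.3}$$
If $p\in\mathcal N$, then $Ap$ also vanishes on $U$. The space $\mathcal N^\perp$ contains $L^2(U)$, $L^2(\Gamma_1\setminus\overline K)$, and square integrable densities on compact Lipschitz hypersurfaces in $U$. If $\mathcal N=\{0\}$, it is all of $V'$.

We next describe the controller to be relocated. Given $\bar b_i,\bar c_i\in V'$, $i=1,\dots,k$, put $\bar Bv=\sum\bar b_iv_i$ and $\bar C\phi=\mathrm{col}\{\langle\bar c_i,\phi\rangle\}$. Let $\Phi,\Psi$ be globally Lipschitz maps that vanish at the origin. The *reference loop* is
$$\begin{aligned}
&d\bar z=[-A\bar z+F(t,\bar z)+\bar Bv+\theta_1]\,dt+[G(t,\bar z)+\Sigma+\theta_2]\,d\mathcal W,\\
&\dot\xi=\Phi(\xi,\bar C\bar z+\theta_3),\qquad v=\Psi(\xi,\bar C\bar z+\theta_3).
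\end{aligned}\tag{2.4}$$
Its state is $X=(\bar z,\xi)$, where $\xi$ is finite-dimensional or absent. The disturbance $\theta=(\theta_1,\theta_2,\theta_3)$ takes values in $V'\times H^r\times\mathbb R^k$. It is progressively measurable and locally mean-square integrable.

Splitting $\omega\in V'$ into finitely many modes and a tail shows that $|\langle\omega,\phi\rangle|\le\epsilon\|\phi\|_V+\mathrm{const}(\epsilon)\|\phi\|$ for every $\epsilon>0$. Hence (2.4) satisfies the weak monotonicity and coercivity conditions of the variational theory. By [21, Theorems 4.2.4 and 4.2.5], it has a unique solution, with $\bar z$ continuous in $H$ and locally mean-square integrable in $V$, and Itô's formula holds for $\|X\|^2$.

Apply this formula and Gronwall's inequality to the difference of two solutions. For $t_0\le t\le t_0+\tau$ we obtain
$$\begin{aligned}
&[X(t)-X'(t)]^2+\int_{t_0}^t\mathbb E\|\bar z-\bar z'\|_V^2\,ds\\
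&\qquad\le D_\tau^2\Big([X(t_0)-X'(t_0)]^2+\int_{t_0}^t\big([\theta-\theta']^2+\|\Sigma-\Sigma'\|^2\big)ds\Big),
\end{aligned}\tag{2.5}$$
where $D_\tau$ is independent of $t_0$ and of $(F,G)\in\mathcal C(\sigma_f,\sigma_g)$.

Let $\mathcal P\subset\mathcal C(\sigma_f,\sigma_g)$. We say that the loop *has decay rate $\delta_0>0$ on $\mathcal P$* if there is $D$ such that, when $\theta=0$ and $\Sigma=0$,
$$[X(t)]\le De^{-\delta_0(t-t_0)}[X(t_0)],\qquad t\ge t_0\ge0,\tag{2.6}$$
for all $(F,G)\in\mathcal P$ and all square integrable $\mathcal F_{t_0}$-measurable initial states. For time-independent $F,G$, the Markov property makes this equivalent to the usual definition with deterministic initial states. Controllers that contain a copy of the nonlinearity, as in [1], are covered by letting $\mathcal P$ be a single pair. All estimates below are uniform in $t_0$, so we take $t_0=0$.

**Proposition 1.** *Let (2.4) have decay rate $\delta_0$ on $\mathcal P$, and let $0<\delta<\delta_0$. There is $\kappa\ge1$ such that, for all $(F,G)\in\mathcal P$ and $t\ge0$,*
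$$e^{\delta t}[X(t)]+[\|\bar z\|_V]_t+[v]_t\le\kappa\big([X(0)]+[\theta]_t+[\Sigma]_t\big).\tag{2.7}$$

*Proof.* By causality we may set $\theta$ and $\Sigma$ to zero after time $t$. Choose $\tau$ with $De^{-(\delta_0-\delta)\tau}\le\frac12$, and put
$$x_j=e^{\delta j\tau}[X(j\tau)],\qquad s_j^2=\int_{j\tau}^{(j+1)\tau}e^{2\delta s}\big([\theta]^2+\|\Sigma\|^2\big)ds.$$
Compare $X$ with the unforced solution that starts from $X(j\tau)$. By (2.5) and (2.6), $x_{j+1}\le\frac12x_j+D_\tau e^{\delta\tau}s_j$. Therefore
$$\|(x_j)\|_{\ell^2}\le2x_0+2D_\tau e^{\delta\tau}\|(s_j)\|_{\ell^2}.$$
Now apply (2.5) on each interval $[j\tau,(j+1)\tau]$ with $X'$ the zero solution, and sum over $j$. Since $|v|\le\mathrm{const}\,(|\xi|+\|\bar z\|_V+|\theta_3|)$, this gives (2.7). ∎

### 2.2. Causal lifting functions

Fix $\delta>0$. Choose $\gamma\ge\delta+1$ such that $q+\gamma$ is not an eigenvalue of $\mathcal A$, and put $\alpha_j=\gamma+j$. The next result says that a heat pulse in $\mathcal N^\perp$ can be erased from a patch while remaining almost invisible on $K$ at all times.

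**Proposition 2.** *Let Assumption 1 hold. Let $\Gamma$ be $\Gamma_a$ or $\Gamma_s$, and let $E$ be the span of the corresponding shape functions. For every $\omega\in\mathcal N^\perp$ and $\varepsilon>0$ there is a finite sum $\beta(t)=\sum_{j=1}^Je^{-\alpha_jt}\beta^{(j)}$, with $\beta^{(j)}\in E$, such that $\psi=T\omega-T*\beta$ satisfies*
$$\begin{gathered}
\int_0^\infty e^{2\gamma t}\|\psi(t)\|^2dt<\infty,\qquad \int_0^\infty e^{2\gamma t}\|\psi(t)\|_K^2dt\le\varepsilon^2,\\
\int_0^\infty e^{\delta t}|\langle\omega',\psi(t)\rangle|\,dt<\infty\quad\text{for every }\omega'\in V'.
\end{gathered}\tag{2.8}$$

*Proof.* We multiply $\psi$ and $\beta$ by $e^{\gamma t}$ and keep the same letters. The allowed inputs then form the space $\mathcal E$ of finite sums $\sum e^{-jt}\beta^{(j)}$. By the Weierstrass theorem, $\mathcal E$ is dense in $L^2(\mathbb R_+\times\Gamma)$.

A subscript $n$ denotes pairing with $\phi_n$. Put $a_n=\lambda_n-q-\gamma$. There is $N_0\ge0$ such that $a_n<0$ for $n\le N_0$ and $a_n>0$ for $n>N_0$. Moreover, $|a_n|$ is comparable to $1+\lambda_n$.

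*Step 1: the square integrable solution.* For any $\omega\in V'$ and $\beta\in L^2(\mathbb R_+\times\Gamma)$, define $\psi=\sum\psi_n\phi_n$ by
$$\psi_n(t)=\begin{cases}\displaystyle\int_t^\infty e^{-a_n(t-s)}\beta_n(s)\,ds,& n\le N_0,\\[2mm] \displaystyle e^{-a_nt}\omega_n-\int_0^te^{-a_n(t-s)}\beta_n(s)\,ds,& n>N_0.\end{cases}$$
In both cases $\dot\psi_n=-a_n\psi_n-\beta_n$. Let $m=(\psi_n(0)-\omega_n)_{n\le N_0}$. If $m=0$, then $\psi$ is the solution with initial value $\omega$.

By Young's inequality, the $n$th integral term has $L^2(\mathbb R_+)$ norm at most $\|\beta_n\|_{L^2}/|a_n|$. So the integral terms sum to an element of $L^2(\mathbb R_+;V)$. The remaining part, $\sum_{n>N_0}e^{-a_nt}\omega_n\phi_n$, has squared norm $\sum\omega_n^2/(2a_n)$ in $L^2(\mathbb R_+;H)$. Its pairing with $\omega'\in V'$ has $L^1$ norm at most $\sum|\omega_n\omega'_n|/a_n<\infty$.

Consequently the first and third properties in (2.8) hold whenever $m=0$, and
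$$\mathcal L(\omega,\beta)=(m,1_K\psi)\in\mathbb R^{N_0}\times L^2(\mathbb R_+\times K)$$
is a bounded linear map.

*Step 2: the adjoint equation.* Let $(\ell,h)$ be orthogonal to $\mathcal L(0,\beta)$ for all $\beta$, and extend $h$ by zero to $U$. Let $p_n\in H^1(\mathbb R_+)$ solve $-\dot p_n+a_np_n=h_n$. For $n>N_0$ this solution is unique. For $n\le N_0$ we prescribe $p_n(0)=-\ell_n$. The identity
$$\int_0^\infty h_n^2\,dt=\int_0^\infty(\dot p_n^2+a_n^2p_n^2)\,dt+a_np_n(0)^2$$
shows that $p=\sum p_n\phi_n$ belongs to $L^2(\mathbb R_+;\mathcal D(\mathcal A))\cap H^1(\mathbb R_+;H)$. In particular, $p\in C([0,\infty);V)$.

Integration by parts gives $\int_0^\infty h_n\psi_n\,dt=p_n(0)\psi_n(0)-\int_0^\infty p_n\beta_n\,dt$. When we sum over $n$ and add $\ell\cdot m$, the terms containing $m$ cancel. Hence
$$\langle(\ell,h),\mathcal L(\omega,\beta)\rangle=\langle\omega,p(0)\rangle-\int_0^\infty\!\!\int_\Gamma\beta p .\tag{2.9}$$
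Taking $\omega=0$ shows that $p=0$ on $\mathbb R_+\times\Gamma$.

*Step 3: unique continuation.* Choose an open ball $\mathcal B$ centered on $\Gamma$ such that $\mathcal B\cap\partial\mathcal O\subset\Gamma$ and $\mathcal B\cap\overline K=\emptyset$. Extend $p$ by zero to $\mathcal B\setminus\mathcal O$. Because the trace of $p$ vanishes on $\Gamma$, the weak gradient of this extension is the zero extension of $\nabla p$. Also, every function in $C_c^\infty(\mathcal B)$ restricts to an element of $V$, so it is an admissible test function. It follows that
$$\partial_tp+\Delta p+(q+\gamma)p=0$$
in the sense of distributions on $\mathbb R_+\times(U\cup\mathcal B)$.

Such a solution is smooth, and real analytic in $x$. It vanishes on the nonempty open set $\mathcal B\setminus\overline{\mathcal O}$, and $U\cup\mathcal B$ is connected. Hence $p(t)=0$ on $U$ for all $t\ge0$, and $p(t)\in\mathcal N$ for almost every $t$.

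*Step 4: conclusion.* Let $\omega\in\mathcal N^\perp$. Then $\langle\omega,p(t)\rangle=0$ for almost every $t$, and by continuity also for $t=0$. By (2.9), every vector orthogonal to the range of $\mathcal L(0,\cdot)$ is orthogonal to $\mathcal L(\omega,0)$. So $\mathcal L(\omega,\beta)$ can be made arbitrarily small with $\beta\in\mathcal E$.

It remains to make $m$ exactly zero. Suppose that $\ell$ is orthogonal to $m(0,\beta)$ for all $\beta\in\mathcal E$. Steps 2 and 3, with $h=0$, show that $\sum_{n\le N_0}\ell_n\phi_n$ vanishes on $U$. This function is analytic in $\mathcal O$, so $\ell=0$. Thus $m(0,\cdot):\mathcal E\to\mathbb R^{N_0}$ has a linear right inverse $\mathcal R$. Replacing $\beta$ by $\beta-\mathcal Rm(\omega,\beta)$ makes $m=0$, and changes $1_K\psi$ by at most a fixed multiple of $|m(\omega,\beta)|$. ∎

**Remark 1.** The condition $\omega\in\mathcal N^\perp$ is necessary. Indeed, (2.8) implies that $|\langle\omega,p\rangle|=|\int_0^\infty\langle\psi,Ap\rangle\,dt|\le\varepsilon\|Ap\|$ for all $p\in\mathcal N$.

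For fixed $d$ and $J$, minimizing the second integral in (2.8) is a finite least-squares problem with the linear constraints
$$\sum_{j=1}^J\frac{\langle\beta^{(j)},\phi_n\rangle}{\alpha_j+q-\lambda_n}=\langle\omega,\phi_n\rangle,\qquad n\le N_0 .$$
By Proposition 2, its optimal value tends to zero as $d,J\to\infty$.

### 2.3. The finite-dimensional boundary controller

Suppose that $\bar b_i,\bar c_i\in\mathcal N^\perp$, and let $0<\varepsilon\le1$. Apply Proposition 2, with accuracy $\varepsilon/\sqrt k$, to each $\bar b_i$ on $\Gamma_a$ and to each $\bar c_i$ on $\Gamma_s$. For common values of $d$ and $J$ we obtain
$$Q(t)=\sum_{j=1}^Je^{-\alpha_jt}Q_j\in\mathbb R^{d\times k},\qquad R(t)=\sum_{j=1}^Je^{-\alpha_jt}R_j\in\mathbb R^{k\times d},$$
such that the columns of the kernels
$$\psi=T\bar B-T*(BQ),\qquad \chi=T\bar C^{\mathrm T}-T*(C^{\mathrm T}R^{\mathrm T})\tag{2.10}$$
satisfy (2.8) with this accuracy. We view $\psi(t)$ and $\chi(t)$ as operators from $\mathbb R^k$ to $H$. Since $\gamma\ge\delta+1$,
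$$\int_0^\infty e^{\delta t}\|1_K\psi(t)\|\,dt\le\varepsilon,\qquad \int_0^\infty e^{2\delta t}\|1_K\psi(t)\|^2dt\le\varepsilon^2,\tag{2.11}$$
and the same bounds hold for $\chi$. Without the factor $1_K$, all four integrals are finite.

By the last property in (2.8), the $k\times k$ kernel $S^\circ=(\chi^{\mathrm T}B)*Q+\bar C\psi$ is integrable with weight $e^{\delta t}$. After increasing $J$, the Weierstrass theorem provides $S(t)=\sum_{j=1}^Je^{-\alpha_jt}S_j$ such that
$$\int_0^\infty e^{\delta t}\|S(t)-S^\circ(t)\|\,dt\le\varepsilon.\tag{2.12}$$
The boundary controller is
$$\begin{aligned}
&\dot\eta_j=-\alpha_j\eta_j+v,\qquad \dot\zeta_j=-\alpha_j\zeta_j+y,\qquad j=1,\dots,J,\\
&\hat y=\sum_{j=1}^J(R_j\zeta_j+S_j\eta_j),\qquad u=\sum_{j=1}^JQ_j\eta_j,\\
&\dot\xi=\Phi(\xi,\hat y),\qquad v=\Psi(\xi,\hat y).
\end{aligned}\tag{2.13}$$
The closed loop (2.1), (2.13) is itself of the form (2.4), so it is well posed. We denote its state by $Z=(z,\xi,\eta,\zeta)$.

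### 2.4. Mean-square stability of the relocated loop

Assume that (2.4) has decay rate $\delta_0>\delta$ on $\mathcal P$, and let $\kappa$ be given by Proposition 1. The constant $\kappa$ does not depend on $\varepsilon$. Put $L=\max\{\sigma_f,\sigma_g\}$. Below, $D_\varepsilon$ denotes constants that may depend on the filters, but not on $t$, $\Sigma$, $Z(0)$ or $(F,G)\in\mathcal P$.

From (2.13),
$$u=Q*v+u^0,\qquad \hat y=R*y+S*v+\hat y^0,$$
where the free responses $u^0,\hat y^0$ are bounded by $D_\varepsilon e^{-\gamma t}\|Z(0)\|$. Introduce the lifting transformation
$$\bar z=z+w,\qquad w=\psi*v.$$
By (2.10), $w$ is the variational solution of $\dot w=-Aw+\bar Bv-B(Q*v)$ with $w(0)=0$. Therefore $X=(\bar z,\xi)$ solves the reference loop (2.4) with
$$\theta_1=F(t,z)-F(t,\bar z)+Bu^0,\qquad \theta_2=G(t,z)-G(t,\bar z),\qquad \theta_3=\hat y-\bar C\bar z .$$

To compute $\theta_3$, pair the variation-of-constants formula for $z$ with the functionals $\bar c_i$ and $c_i$. This is valid for any $\omega\in V'$, by approximation with finite sums of eigenfunctions. Indeed, $T\omega\in L^2(0,t;H)$ and $\langle b_i,T\omega\rangle\in L^1(0,t)$ depend continuously on $\omega$. The stochastic Fubini theorem and (2.10) then give, for almost every $t$,
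$$\bar Cz-R*y=\chi^{\mathrm T}z(0)+(\chi^{\mathrm T}B)*u+I,$$
where
$$I(t)=\int_0^t\chi^{\mathrm T}(t-s)\big\{F(s,z)\,ds+(G(s,z)+\Sigma(s))\,d\mathcal W(s)\big\}.$$
Since $\bar C\bar z=\bar Cz+(\bar C\psi)*v$, we find
$$\theta_3=(S-S^\circ)*v-I+\big(\hat y^0-\chi^{\mathrm T}z(0)-(\chi^{\mathrm T}B)*u^0\big).\tag{2.14}$$

We now estimate $\theta$. By (2.11) and the inequalities of Young and Cauchy–Schwarz,
$$[1_Kw]_t\le\varepsilon[v]_t,\qquad e^{\delta t}[1_Kw(t)]\le\varepsilon[v]_t.\tag{2.15}$$
The maps $F$ and $G$ depend only on the restriction of the state to $K$. Hence
$$[\theta_1]_t+[\theta_2]_t\le2L\varepsilon[v]_t+D_\varepsilon[Z(0)].$$
Their values vanish on $U$, so in $I$ they meet only the small kernel $1_K\chi$. Young's inequality and the Itô isometry give
$$[I]_t\le2L\varepsilon[1_Kz]_t+\varepsilon[\Sigma]_t+D_\varepsilon[1_U\Sigma]_t .$$
Combining these bounds with (2.12), (2.14) and $[1_Kz]_t\le[\bar z]_t+[v]_t$, we obtain
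$$[\theta]_t\le(4L+1)\varepsilon\big([\bar z]_t+[v]_t+[\Sigma]_t\big)+D_\varepsilon\big([Z(0)]+[1_U\Sigma]_t\big).$$
The possibly large constant $D_\varepsilon$ multiplies only data, and no signal inside the loop. Choose $\varepsilon$ so that
$$(4L+1)\kappa\varepsilon\le\tfrac12.\tag{2.16}$$
All norms above are finite for finite $t$. We may therefore substitute (2.7) and absorb $[\theta]_t$ into the left-hand side. This yields
$$[\theta]_t\le4(4L+1)\kappa\varepsilon[\Sigma]_t+D_\varepsilon\big([Z(0)]+[1_U\Sigma]_t\big),\tag{2.17}$$
$$e^{\delta t}[X(t)]+[\|\bar z\|_V]_t+[v]_t\le3\kappa[\Sigma]_t+D_\varepsilon\big([Z(0)]+[1_U\Sigma]_t\big).\tag{2.18}$$

Finally we return to the physical state. We have $z=\bar z-w$ and $e^{\delta t}[w(t)]\le D_\varepsilon[v]_t$. Since $y=C\bar z-(C\psi)*v$, property (2.8) gives $[y]_t\le D_\varepsilon([\|\bar z\|_V]_t+[v]_t)$. The filter states satisfy
$$e^{\delta t}[\eta_j(t)]\le[\eta_j(0)]+[v]_t,\qquad e^{\delta t}[\zeta_j(t)]\le[\zeta_j(0)]+[y]_t.$$
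Together with (2.18), these estimates imply
$$e^{\delta t}[Z(t)]\le D_\varepsilon\big([Z(0)]+[\Sigma]_t\big).\tag{2.19}$$
Setting $\Sigma=0$ proves the main result.

**Theorem 1.** *Let Assumption 1 hold and $\mathcal P\subset\mathcal C(\sigma_f,\sigma_g)$. Suppose that a reference loop (2.4) with $\bar b_i,\bar c_i\in\mathcal N^\perp$ has decay rate $\delta_0$ on $\mathcal P$. Then for every $\delta\in(0,\delta_0)$ there are $d$, $J$ and matrices $Q_j,R_j,S_j$ such that the boundary control loop (2.1), (2.13) has decay rate $\delta$ on $\mathcal P$. If the reference controller is linear, then (2.13) is linear and time-invariant.*

Every shape function on $\Gamma_1\setminus\overline K$ lies in $\mathcal N^\perp$. This settles the question of placement.

**Corollary 1.** *Let $\mathcal P\subset\mathcal C(\sigma_f,\sigma_g)$, and let the number of shape functions be free. Whether some finite-dimensional Lipschitz controller gives a positive decay rate on $\mathcal P$ does not depend on the patches in Assumption 1. The same is true for linear controllers. In particular, all patches give the same admissible Lipschitz constants, for pointwise or nonlocal nonlinearities, known or unknown to the controller.*

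**Remark 2.** The lifting functions of [1] are constructed on subdomains and extended by zero. For those in [1, Section 4] that live on a proper subdomain, the normal derivative jumps across an interior interface. The transformed system there thus corresponds to a plant with an additional source on that interface. Theorem 1 shows that such a source can be reproduced from the boundary when the interface lies in $U$.

**Remark 3.** Apply Proposition 1 to the loop (2.1), (2.13), with $\theta_1=F_0(t,z)$ and $\theta_2=G_0(t,z)$. It follows that any rate below $\delta$ survives additional perturbations $F_0,G_0$ that act on all of $\mathcal O$, vanish at zero, and have sufficiently small Lipschitz constants. How small they must be depends on the controller.

### 2.5. The optimal decay rate and the admissible constants

For $\sigma\ge0$, consider the one-sided bound
$$2\langle F(t,z),z\rangle+\|G(t,z)\|^2\le2\sigma\|z\|_K^2.\tag{2.20}$$
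Every pair in $\mathcal C(\sigma_f,\sigma_g)$ satisfies it with $\sigma=\sigma_f+\sigma_g^2/2$. With the convention $\inf\emptyset=\infty$, define
$$\lambda_K=\inf_{p\in\mathcal N,\ \|p\|=1}\|\nabla p\|^2,\qquad \mu_K=\inf_{p\in\mathcal N,\ \|p\|=1}\|Ap\|,\qquad \delta^*=\lambda_K-q-\sigma.\tag{2.21}$$
If $K$ is compact, then $\mathcal N$ consists of the $H^2(\mathbb R^M)$ functions supported in $K$, so these numbers do not depend on $\mathcal O$. If in addition $K$ is the closure of a smooth open set, then $\lambda_K$ is the first Dirichlet eigenvalue of that set.

We first construct a reference controller. For every finite $\lambda<\lambda_K$ there are $\bar b_1,\dots,\bar b_k\in\mathcal N^\perp$ such that
$$\|\nabla\phi\|^2+\sum_{i=1}^k\langle\bar b_i,\phi\rangle^2\ge\lambda\|\phi\|^2,\qquad\phi\in V.\tag{2.22}$$
To see this, let $\{\omega^{(i)}\}$ be dense in $\mathcal N^\perp$ and try $\bar b_i=\sqrt k\,\omega^{(i)}$. If (2.22) fails for every $k$, there are violating functions of unit $H$ norm, and they are bounded in $V$. A subsequence converges weakly in $V$ and strongly in $H$ to some $\phi$ with $\|\phi\|=1$ and $\|\nabla\phi\|^2\le\lambda$. All $\omega^{(i)}$ annihilate $\phi$, so $\phi$ lies in the closure of $\mathcal N$ in $V$. This contradicts $\lambda<\lambda_K$.

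Take $\bar c_i=\bar b_i$ and the static law $v=-\bar C\bar z$. For $\theta=0$ and $\Sigma=0$, Itô's formula with (2.20) and (2.22) gives
$$\frac d{dt}\mathbb E\|\bar z\|^2\le-2(\lambda-q-\sigma)\,\mathbb E\|\bar z\|^2.\tag{2.23}$$
Theorem 1 therefore provides every rate $\delta\in(0,\delta^*)$ from the patches.

For the converse, a *control* will mean any progressively measurable, locally mean-square integrable forcing with values in $\mathcal N^\perp$. This includes all such boundary inputs on $\Gamma_1\setminus\overline K$, even those computed with full knowledge of the state and of $F,G$. Fix $p\in\mathcal N$ with $\|p\|=1$ and put $z_p=\langle z,p\rangle$. Then $|z_p|\le\|z\|_K$, and the control does not appear in
$$dz_p=\big(\langle F(t,z),p\rangle-\langle z,Ap\rangle\big)dt+\langle G(t,z)+\Sigma,p\rangle\,d\mathcal W.\tag{2.24}$$
We use this identity in two ways, with $\Sigma=0$ and $z(0)=p$.

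First, write $\mathcal Ap=\|\nabla p\|^2p+h$. Then $h\perp p$ and $h=0$ on $U$. Take $G=0$ and
$$F(z)=\sigma1_Kz+\langle z,h\rangle p-\langle z,p\rangle h.\tag{2.25}$$
This pair satisfies (2.20), and it satisfies (2.2) with $\sigma_f=\sigma+\|h\|$. Equation (2.24) becomes $\dot z_p=-(\|\nabla p\|^2-q-\sigma)z_p$. By the choice of $p$, this rate can be made arbitrarily close to $\delta^*$.

Second, suppose that $\|Ap\|\le\sigma_f+\sigma_g^2/2$. Note that $Ap\ne0$, since an eigenfunction cannot vanish on $U$. Put $\vartheta=\min\{1,\sigma_f/\|Ap\|\}$. Take $F(z)=\vartheta\langle z,Ap\rangle p$, and take $G(z)=\sigma_g\|z\|_Kp$ in the first noise channel and zero in the others. This pair lies in $\mathcal C(\sigma_f,\sigma_g)$, and
$$\frac d{dt}\mathbb Ez_p^2\ge\big(\sigma_g^2-2(1-\vartheta)\|Ap\|\big)\mathbb E\|z\|_K^2\ge0.$$
So $[z(t)]\ge1$ for all $t$. We have proved the following.

**Theorem 2.** *Let Assumption 1 hold and $\sigma\ge0$.*

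*(i) Let $0<\delta<\delta^*$. For all $\sigma_f,\sigma_g$, one linear controller (2.13) gives decay rate $\delta$ on the set of pairs in $\mathcal C(\sigma_f,\sigma_g)$ that satisfy (2.20). In particular, one linear controller gives rate $\delta>0$ on all of $\mathcal C(\sigma_f,\sigma_g)$ whenever*
$$q+\delta+\sigma_f+\tfrac12\sigma_g^2<\lambda_K .$$

*(ii) Let $\delta>\delta^*$. For some $\sigma_f$ there is a linear pair $(F,0)\in\mathcal C(\sigma_f,0)$ satisfying (2.20), and an initial state, for which no control gives $[z(t)]=O(e^{-\delta t})$.*

*(iii) Let $\sigma_f+\frac12\sigma_g^2>\mu_K$. There is a pair in $\mathcal C(\sigma_f,\sigma_g)$, and an initial state, for which no control gives $[z(t)]\to0$.*

*Consequently, the classes $\mathcal C(\sigma_f,\sigma_g)$ can be stabilized for all $\sigma_f,\sigma_g$ if and only if $\mathcal N=\{0\}$. In that case every decay rate is achieved by a linear controller.*

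The condition $\mathcal N=\{0\}$ is familiar from approximation theory for elliptic equations [22]. The next proof uses standard capacity arguments, and its last part follows Polking's example [22].

**Proposition 3.** *Let $U$ be connected. If $K$ has an interior point, then $\mathcal N\ne\{0\}$. If $2\le M\le4$ and $K$ has empty interior, then $\mathcal N=\{0\}$. If $M\ge5$, there is a compact $K$ with empty interior and connected complement for which $\mathcal N\ne\{0\}$.*

*Proof.* For the first claim, take a bump function supported in $K$.

Let $M\le4$, let $K$ have empty interior, and let $p\in\mathcal N$. Then $p\in H^2_{\rm loc}(\mathcal O)\subset W^{1,4}_{\rm loc}(\mathcal O)$. Consider concentric balls $\mathcal B_s$ of radii $s\le\varrho$, with closures in $\mathcal O$. The set $U$ is dense, so it meets both the inside and the outside of each sphere $\partial\mathcal B_s$. Being connected, it also meets the sphere itself.

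For almost every $s$, the restriction of $p$ to $\partial\mathcal B_s$ is in $W^{1,4}$ and vanishes on the nonempty relatively open set $U\cap\partial\mathcal B_s$. The sphere is connected and has dimension $M-1<4$. Morrey's inequality therefore gives
$$\int_{\partial\mathcal B_s}|p|^4\le\mathrm{const}\cdot s^4\int_{\partial\mathcal B_s}|\nabla p|^4 .$$
Integrate over $s<\varrho$, divide by the volume of $\mathcal B_\varrho$, and let $\varrho\to0$. Lebesgue's differentiation theorem gives $p=0$ almost everywhere.

Let $M\ge5$, and choose a closed cube $P'\times P''\subset\mathcal O$ with $P'\subset\mathbb R^{M-1}$. Since $M-1\ge4$, points have zero $H^2$ capacity in $\mathbb R^{M-1}$. That is, there are test functions equal to one near a given point and with arbitrarily small $H^2$ norm.

Let $\{x_j\}$ be dense in $P'$, and let $p_0\ne0$ be a test function supported in $P'$. Choose such cutoffs $\varphi_j$ at $x_j$ successively, so that $p_j=(1-\varphi_j)p_{j-1}$ satisfies $\|p_j-p_{j-1}\|_{H^2}\le2^{-j-1}\|p_0\|_{H^2}$. The limit $p'$ is nonzero and vanishes near every $x_j$. Hence $K=\operatorname{supp}p'\times P''$ has empty interior.

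Every point of the cube outside $K$ is joined to the exterior of the cube by a segment that is parallel to the last axis and avoids $K$. So $U$ is connected. The product of $p'$ and a bump function on $P''$ belongs to $\mathcal N$. ∎

**Remark 4.** Connectedness is essential, and there is no 1D analogue. Let $K\subset(0,1)$ be any compact set of positive length. Choose $0\ne h\in L^2(K)$ orthogonal to all solutions of $\phi''+q\phi=0$. Then $p''+qp=h$ has a solution compactly supported in $(0,1)$. Moreover $1_Kp\ne0$, because $p''=0$ almost everywhere on $\{p=0\}$. For $F(z)=-\langle z,h\rangle1_Kp/\|p\|_K^2$, the quantity $\langle z,p\rangle$ is constant under every boundary input.

On a box, multiply $p(x_M)$ by a Dirichlet eigenfunction of the cross-section and shift $q$ by its eigenvalue. This gives the same obstruction for a nowhere dense set that disconnects the box.

## 3. Noise-to-state stability under additive noise

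Let $\bar\Sigma(t)=\sup_{t_0\le s\le t}\|\Sigma(s)\|$. With $t_0=0$ we have $e^{-\delta t}[\Sigma]_t\le\bar\Sigma(t)/\sqrt{2\delta}$. So (2.19) gives, for noise acting anywhere in $\mathcal O$,
$$[Z(t)]\le D_\varepsilon\big(e^{-\delta t}[Z(0)]+\bar\Sigma(t)\big).\tag{3.1}$$
This is mean-square noise-to-state stability as in [1].

On $K$ we can also control the size of the gain. We say that a loop (2.4) with decay rate $\delta_0$ on $\mathcal P$ has *noise gain $\rho_0$ on $K$* if, for $\theta=0$ and every $\Sigma$ that vanishes on $U$,
$$[1_K\bar z(t)]\le De^{-\delta_0(t-t_0)}[X(t_0)]+\rho_0\bar\Sigma(t),\tag{3.2}$$
uniformly as in (2.6).

Suppose that the reference loop satisfies (3.2) and that $1_U\Sigma=0$. Fix $\tau>0$ and put $t_1=\max\{0,t-\tau\}$. On $[t_1,t]$, compare the process $X$ of Section 2.4 with the solution of (2.4) that starts from $X(t_1)$, has the same $\Sigma$, and has $\theta=0$. By (2.5), (2.15) and (3.2),
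$$[1_Kz(t)]\le De^{-\delta_0(t-t_1)}[X(t_1)]+\rho_0\bar\Sigma(t)+D_\tau e^{\delta\tau}e^{-\delta t}[\theta]_t+\varepsilon e^{-\delta t}[v]_t .$$
If $t_1=0$, the first term is at most $De^{-\delta t}[Z(0)]$. Otherwise we estimate it by (2.18) at time $t_1$. We estimate the last two terms by (2.17) and (2.18). It follows that the relocated loop has noise gain
$$\rho_0+\frac{\kappa}{\sqrt{2\delta}}\Big(3De^{-\delta_0\tau}+4(4L+1)D_\tau e^{\delta\tau}\varepsilon+3\varepsilon\Big)$$
on $K$. Choosing first $\tau$ large and then $\varepsilon$ small brings this arbitrarily close to $\rho_0$.

We apply this to the static reference controller of Section 2.5. For $G=0$, the additive noise adds $\|\Sigma\|^2$ to the right-hand side of (2.23). This gives $\rho_0=(2(\lambda-q-\sigma))^{-1/2}$. For general $G$, the bound $\|G+\Sigma\|^2\le2\|G\|^2+2\|\Sigma\|^2$ gives $\rho_0=(\lambda-q-\sigma_f-\sigma_g^2)^{-1/2}$ whenever the bracket is positive. If $\mathcal N=\{0\}$, we may take $\lambda$ arbitrarily large.

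For lower bounds, take $p\in\mathcal N$ with $\|p\|=1$, and let $G=0$ and $\Sigma=(p,0,\dots,0)$. With $F$ from (2.25), equation (2.24) becomes
$$dz_p=-(\|\nabla p\|^2-q-\sigma)z_p\,dt+d\mathcal W_1 .$$
If $\delta^*>0$, then under every control $\mathbb Ez_p^2\to1/(2(\|\nabla p\|^2-q-\sigma))$. This limit can be made arbitrarily close to $1/(2\delta^*)$.

With $F=0$, equation (2.24) gives instead $\frac d{dt}\mathbb Ez_p^2\ge1-2\|Ap\|\,\mathbb E\|z\|_K^2$. Hence
$$\limsup_{t\to\infty}\mathbb E\|z(t)\|_K^2\ge\frac1{2\|Ap\|}.$$
Otherwise $\mathbb Ez_p^2$ would tend to infinity while its upper bound $\mathbb E\|z\|_K^2$ stayed bounded. These estimates prove the following.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) The loop of Theorem 1 satisfies (3.1). If the reference loop has noise gain $\rho_0$ on $K$, then for every $\rho>\rho_0$ the controller (2.13) can be chosen to have noise gain $\rho$ on $K$.*

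*(ii) Let $\delta^*>0$, and consider the pairs in $\mathcal C(\sigma_f,0)$ that satisfy (2.20). For every $\sigma_f$, every $\delta\in(0,\delta^*)$ and every $\rho>(2\delta^*)^{-1/2}$, one linear controller (2.13) gives them decay rate $\delta$ and noise gain $\rho$ on $K$. No gain $\rho<(2\delta^*)^{-1/2}$ can be achieved for all $\sigma_f$.*

*(iii) If $\mathcal N=\{0\}$, then for all $\sigma_f,\sigma_g$ and all $\delta,\rho>0$, one linear controller (2.13) gives decay rate $\delta$ and noise gain $\rho$ on $K$ for the whole class $\mathcal C(\sigma_f,\sigma_g)$. If $\mathcal N\ne\{0\}$, no control gives a gain below $(2\mu_K)^{-1/2}$, even for $F=G=0$.*

## 4. Examples

As in [1], let $\mathcal O=\prod_{i=1}^M(0,l_i)$ and let $\Gamma_1$ be the open face $x_M=0$. The patches are any nonempty open subsets of this face. The values below come from the theorems and not from simulations.

*Pellets.* Let $K$ be a finite union of disjoint closed balls in $\mathcal O$, the largest of radius $\varrho$. Let $j_s$ be the first positive zero of the Bessel function of order $s$. Then $\lambda_K=j_{M/2-1}^2/\varrho^2$.

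To bound $\mu_K$, let $\varphi$ be the radial Neumann eigenfunction of the largest ball with eigenvalue $\Lambda=j_{M/2}^2/\varrho^2$. The function $p=\varphi-\varphi(\varrho)$, extended by zero, belongs to $\mathcal N$. On the ball, $Ap=(\Lambda-q)\varphi+q\varphi(\varrho)$. Since $\varphi$ has mean zero, $\|Ap\|\le(\Lambda-q)\|p\|$ whenever $q\le\Lambda/2$.

For such $q$, Theorem 2 shows that the class $\mathcal C(\sigma_f,\sigma_g)$ can be stabilized if $q+\sigma_f+\sigma_g^2/2<j_{M/2-1}^2/\varrho^2$, and cannot be stabilized if this sum exceeds $j_{M/2}^2/\varrho^2$. The ratio of the two bounds tends to one as $M\to\infty$. Neither bound depends on the number of pellets or on their distance from the patches. Table 1 uses the reaction coefficients of [1].

**Table 1.** Bounds on $\sigma_f+\sigma_g^2/2$ for pellets of radius $0.1$.

| $M$ | $q$ | Class stabilizable below | Class not stabilizable above |
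|---|---|---|---|
| 2 | 28.8 | 549.5 | 1440 |
| 3 | 35.37 | 951.5 | 1984 |

The 2D values reported in [1] are at most $0.6$ for $\sigma_f$ and $0.229$ for $\sigma_g$. The settings differ, since [1] uses two shape functions and lets $f,g$ act on the whole rectangle.

*A set of nearly full volume.* Let $K_1\subset(0,l_1)$ be a Cantor set of length greater than $l_1-\epsilon$, and put
$$K=\{x\in\mathcal O:\ x_1\in K_1,\ x_M\ge\epsilon\}.$$
The complement $U$ is a thin layer along $\Gamma_1$ with a comb attached to it. It is connected and has volume $O(\epsilon)$. On almost every line parallel to the $x_1$ axis, a function in $\mathcal N$ is continuous and vanishes on a dense set. Hence $\mathcal N=\{0\}$ for every $M\ge2$.

For this fixed $K$, prescribe any $q,\sigma_f,\sigma_g$ and any $\delta,\rho>0$. By Theorem 3, one finite-dimensional linear controller on the patches gives decay rate $\delta$ and noise gain $\rho$ on $K$. It does so for all $f,g$ with these Lipschitz constants that vanish at $z=0$ and for $x\in U$.

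## 5. Conclusions

When the nonlinearity and the noise vanish on a connected region, actuators and sensors distributed in that region can be replaced by devices on arbitrarily small boundary patches adjacent to it. The limits on stabilization then do not depend on the patches. They disappear exactly when $K$ supports no nonzero function of $\mathcal D(\mathcal A)$.

Two questions remain. We give no a priori bound on the number of shape functions, the controller order, the gains or the temperature in $U$, and these may be very large for thin channels. Also, the obstructions in Theorem 2(ii), (iii) and Theorem 3(ii) use nonlocal perturbations. For pointwise $f,g$ we have proved the sufficient conditions and the independence of the patches, but we have not determined the exact thresholds.
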